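# Doubly Robust Instrumental Variable Inference for Informative Treatment Switching with o(n) Time-varying Covariate Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** Health records offer many covariates for explaining the initial choice of a treatment, but rarely explain later switching. Liu, Ying, Xia and Hou (2026) used the initial treatment as an instrument. They proved asymptotic normality when either a logistic propensity model or an additive hazards model is correct, with a fixed number $p$ of covariates whose effects are constant in time. We construct an estimator that is doubly robust and asymptotically normal whenever $p=o(n)$, while every covariate has its own unrestricted time-varying effect. It needs no sparsity, no smoothness in time, and no knowledge of the sub-Gaussian covariate distribution. Both models may be wrong if the product of their approximation errors is $o(n^{-1/2})$. The root-$n$ rate persists when $p$ is a small constant fraction of $n$. Both ranges are sharp: no estimator has the same normal limit unless $p=o(n)$, and none is root-$n$ consistent when $p/n\to\infty$.

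## 1. Introduction

Treatment comparisons based on electronic health records face confounding at two stages. The first therapy is chosen from the patient's history, much of which is recorded. Later changes depend on prognosis, much of which is not. Switching then dilutes an intention-to-treat analysis and biases a per-protocol analysis.

Instrumental variable (IV) methods address the second stage. Martinussen et al. (2017) studied IV estimation under a structural cumulative survival model (SCSM), and Ying and Tchetgen Tchetgen (2023) extended it to switching in trials. Liu, Ying, Xia and Hou (2026), hereafter LYXH, carried the approach to observational data with their DRIVE estimator. Their Theorem 1 establishes doubly robust asymptotic normality for a fixed number of covariates. However, the instrument is credible only after thorough baseline adjustment, which calls for many covariates. For a point treatment, Hou, Bradic and Xu (2023) accommodate many covariates by assuming sparsity.

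Without sparsity, plug-in Z-estimators of dimension $d$ can lose the root-$n$ rate once $d$ exceeds $\sqrt n$. The jackknife extends the range to $n^{2/3}$, up to logarithms (Lin et al., 2024). Higher-order corrections go further (Robins et al., 2008; Liu et al., 2017; Koltchinskii and Li, 2026). Chang and Kuchibhotla (2026) reach $d\log^2(en)=o(n)$ for precision matrices and linear regression, assuming only fourth moments. Chen, Liu and Mukherjee (2024) reach proportional dimension for generalized linear nuisance models, given a known covariance or Gaussian covariates. These results do not cover our setting, where the nuisance parameter contains $p$ unknown functions of time and the outcome is censored and confounded by switching.

Our contributions are as follows.

1. We extend the doubly robust inference of LYXH from fixed $p$ to $p=o(n)$, and from constant covariate effects to arbitrary integrable ones (Theorem 1). The associated test needs no relevance condition.
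2. We prove that the range of $p$ cannot be enlarged, even when both models of LYXH are correct and nobody switches (Theorem 2).
3. We bound the error of a debiased solution to a general analytic estimating equation, with no logarithmic loss in the dimension (Proposition 1).

Section 2 describes the setting, Section 3 the estimator, and Section 4 the results. Section 5 discusses limitations. The proofs are in the Supplementary Materials below.

## 2. Setting and identification

### 2.1. Notation for observed data

Scale time so that follow-up ends at 1; time integrals without limits are over $[0,1]$. A patient has baseline covariates $L$, treatment process $D(t)\in\{0,1\}$, event time $T$ and censoring time $T_c$. Write
$$Z=D(0),\qquad A(t)=\int_0^tD(s)\,ds,\qquad \tilde T=T\wedge T_c\wedge1,\qquad \Delta=1(\tilde T=T).$$
Let $N(t)=\Delta1(\tilde T\le t)$ and $Y(t)=1(\tilde T\ge t)$. We observe $n$ independent copies of $O=(L,\tilde T,\Delta,\{D(t):t\le\tilde T\})$, whose law $P$ may change with $n$.

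The regressors $X$ and $V$ are known functions of $L$, each with at most $p+1$ coordinates, where $p\ge1$. The first coordinate of $V$ is 1. We use $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_j$ for $L_j$ norms, and $\mathbb P_n$ for the sample average.

### 2.2. Potential outcomes and IV

Treatment changes at visits $0=t_0<t_1<\cdots$. Let $T^{(j)}$ be the event time when treatment is as observed before $t_j$ and withheld afterwards. It agrees with $T$ up to $t_j$.

The SCSM, imposed on every visit interval, compares $T^{(j+1)}$ with $T^{(j)}$. Given $L$, the treatment history through $t_j$, and $T\ge t_j$, the ratio of their survival probabilities at $t\ge t_j$ is $\exp\{-\theta_0D(t_j)(t\wedge t_{j+1}-t_j)\}$.

It follows that $E\{e^{\theta_0A(t\wedge t_j)}1(T^{(j)}>t)\mid Z,L\}$ does not depend on $j$. If the untreated time $T^{(0)}$ is independent of $Z$ given $L$ and has hazard $\lambda_0(t;L)$, then
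$$E\{e^{\theta_0A(t)}1(T>t)\mid Z,L\}=\exp\Big\{-\int_0^t\lambda_0(s;L)\,ds\Big\}.\tag{1}$$
This is the argument of Ying and Tchetgen Tchetgen (2023). It leaves the reasons for switching unrestricted.

### 2.3. Assumptions and identification through a profiled score

Throughout, $K$ is a constant that does not depend on $n$.

**Assumption 1 (Causal setting).**

(i) *Structural model and IV.* Identity (1) holds for $t\in[0,1]$.

(ii) *Non-informative censoring.* $T_c$ is independent of $(T,D)$ given $L$.

(iii) *Adequate at-risk.* $E\{Y(1)VV^\top\}\succeq I/K$.

The working models for $\pi_0(L)=E(Z\mid L)$ and $\lambda_0$ are
$$\pi_\gamma(L)=\operatorname{expit}\{\eta^o(L)+\gamma^\top X\},\qquad \lambda^o(t;L)+\alpha(t)^\top V.\tag{2}$$
The offsets $\eta^o,\lambda^o$ are fixed functions. They may be zero, or machine learning fits from independent data. The second model is that of Aalen (1980). LYXH use zero offsets, $X=L$ and $V=(1,L^\top)^\top$, and require every coordinate of $\alpha(t)$ except the first to be constant.

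Let $\bar\gamma$ solve $E\{X(Z-\pi_\gamma)\}=0$. Put $\bar\pi=\pi_{\bar\gamma}$, $\bar r=Z-\bar\pi$ and $\bar v=\bar\pi(1-\bar\pi)$. The approximation errors of the two models are
$$\delta_\pi=\|\pi_0-\bar\pi\|_2,\qquad \delta_\lambda=\int\inf_a\|\lambda_0(t;L)-\lambda^o(t;L)-a^\top V\|_2\,dt.$$
Each is zero when its model is correct. For a candidate effect $\theta$, define
$$W_\theta(t)=e^{\theta A(t)}Y(t),\qquad dR_\theta(t)=e^{\theta A(t)}\big[dN(t)-Y(t)\{\theta D(t)+\lambda^o(t;L)\}dt\big].$$
Write $E\{V\,dR_\theta(t)\}=\mu_\theta(t)dt$, and set
$$\alpha_\theta(t)=[E\{W_\theta(t)VV^\top\}]^{-1}\mu_\theta(t),\qquad dM_\theta(t)=dR_\theta(t)-W_\theta(t)\alpha_\theta(t)^\top V\,dt.$$
For a square-integrable residual $r=r(Z,L)$, the profiled score is $g_\theta[r]=E\{rM_\theta(1)\}$. We abbreviate $g(\theta)=g_\theta[\bar r]$. For point treatments, see McKeague and Sasieni (1994) for this profiling and Dukes et al. (2019) for doubly robust scores.

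**Lemma 1.** *Under Assumption 1 and Assumption 2(i)–(ii) below, $|g_{\theta_0}[r]|\le\|E(r\mid L)\|_2\,\delta_\lambda$.*

Thus $g(\theta_0)=0$ if either model holds. The lemma also allows us to multiply $Z-\pi_0$ by any bounded function of $L$, which the estimator exploits.

## 3. Estimation and inference methods

### 3.1. Debiased solution of an estimating equation

Suppose we wish to solve $u=Ef(O;u)$ in $\mathbb R^d$, where
$$f(O;u)=\sum_{l\ge0}f^{(l)}[u,\dots,u]$$
converges for all $u$ and each $f^{(l)}$ is a random symmetric $l$-linear map.

For an array $H=(H^{(l)})_{l\ge0}$ of such maps, the formal solution of $u=sH(u)$ is $\sum_{k\ge1}s^kQ_k(H)$, where
$$Q_1(H)=H^{(0)},\qquad Q_k(H)=\sum_{l=1}^{k-1}\ \sum_{k_1+\dots+k_l=k-1}H^{(l)}[Q_{k_1}(H),\dots,Q_{k_l}(H)].\tag{3}$$
The polynomial $Q_k$ is homogeneous of degree $k$. Its symmetric $k$-linear form is
$$\mathcal T_k(H_1,\dots,H_k)=\frac1{k!}\sum_{\mathcal S\subseteq\{1,\dots,k\}}(-1)^{k-|\mathcal S|}Q_k\Big(\sum_{j\in\mathcal S}H_j\Big).$$

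Take a sample of size $\nu$ and an order $m$. For each $k\le m$, form $k$ disjoint blocks of size $\lfloor\nu/k\rfloor$, and let $\hat F_{k,j}$ be the average of the array $(f^{(l)})$ over block $j$. The debiased solution is
$$\hat u=\sum_{k=1}^m\mathcal T_k(\hat F_{k,1},\dots,\hat F_{k,k}).\tag{4}$$
Estimating Taylor terms from independent blocks follows Koltchinskii and Li (2026). Expansions like (3), indexed by rooted trees, are used for moment equations by Bonhomme et al. (2026).

### 3.2. Estimation of the score and cross-fitting

Fix $\theta$. For an index $t\in[0,1]\cup\{\star\}$, define
$$(S_t,\Omega_t)=\big(W_\theta(t)V,\ W_\theta(t)VV^\top\big)\ \text{ for }t\in[0,1],\qquad (S_\star,\Omega_\star)=(R_\theta(1),1).$$
With $b_t[r]=(E\Omega_t)^{-1}E(S_tr)$, we have
$$g_\theta[r]=b_\star[r]-E\int b_t[r]^\top V\,dR_\theta(t).\tag{5}$$
This representation avoids estimating the rough functions $\alpha(t)$.

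The complex poles of the logistic function obstruct a convergent expansion, so we cancel them. Given a pilot $\tilde\gamma$, write $\tilde\pi=\pi_{\tilde\gamma}$, $\tilde v=\tilde\pi(1-\tilde\pi)$ and $x=u_\gamma^\top X$. Define
$$r(u_\gamma)=(Z-\tilde\pi)\exp\{-(Z+\tilde\pi-1)x-x^2/8\}.\tag{6}$$
This is an entire function of $x$, with derivative $-\tilde v$ at zero. Checking $Z=0$ and $Z=1$ separately gives
$$r(u_\gamma)=\omega\,(Z-\pi_{\tilde\gamma+u_\gamma}),\qquad \omega=e^{-x^2/8}\{(1-\tilde\pi)e^{-\tilde\pi x}+\tilde\pi e^{(1-\tilde\pi)x}\}.\tag{7}$$
The weight $\omega$ depends on the observation only through $L$, and $0<\omega\le1$ by Hoeffding's lemma. Related exponential residuals appear in calibrated estimation (Tan, 2020).

Split the sample into three equal folds, discarding at most five observations so that each fold has even size.

1. **Pilots.** On half of fold 1, compute the logistic maximum likelihood estimate $\tilde\gamma$. With $\mathbb P$ the average over the other half, compute
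$$\tilde b_t=(\mathbb P\Omega_t)^{-1}\mathbb P\{S_t(Z-\tilde\pi)\},\qquad \tilde J_t=\mathbb P\begin{pmatrix}\tilde vXX^\top&0\\ \tilde vS_tX^\top&\Omega_t\end{pmatrix}.$$
2. **Debiasing.** On fold 2, apply (4) with $m=\lceil\log n\rceil$, $u=(u_\gamma,u_b)$ and
$$f(O;u)=u+\tilde J_t^{-1}\begin{pmatrix}Xr(u_\gamma)\\ S_tr(u_\gamma)-\Omega_t(\tilde b_t+u_b)\end{pmatrix}.\tag{8}$$
Set $\hat b_t=\tilde b_t+\hat u_b$.
3. **Score.** With $\mathbb P_{(3)}$ the average over fold 3, compute $\hat b_\star-\mathbb P_{(3)}\int\hat b_t^\top V\,dR_\theta(t)$.

Let $\hat g(\theta)$ be the average of the result over the three cyclic rotations of the folds. Pilots that do not exist are assigned arbitrary values. Separating folds 2 and 3 follows the double cross-fitting idea of Newey and Robins (2018).

Each $Q_k$ can be evaluated by arithmetic on truncated power series in $s$. Since $2^m\le2n$, Step 2 takes polynomially many operations for each $(\theta,t)$.

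### 3.3. Point estimation and variance estimation

Let $\Theta$ be a compact interval. Interpolate $\hat g$ linearly on the grid $\Theta\cap n^{-1/2}\mathbb Z$. Let $\hat\theta$ be the smallest zero of the interpolant, or any grid point if there is none.

For the variance, form $q=1+\lceil(n/p)^{1/2}\rceil$ disjoint batches of size $n_q=6\lfloor n/(6q)\rfloor$, and compute $\hat g(\theta)$ within each. Let $\hat\sigma^2(\theta)$ be $n_q$ times the sample variance of these $q$ values. On a grid cell containing $\hat\theta$, let $\theta^\dagger$ be the left endpoint and $\hat s$ the slope of the interpolant. Set $\hat{\mathcal V}=\hat\sigma^2(\theta^\dagger)/\hat s^2$.

## 4. Theoretical Results

### 4.1. Debiased estimator

Write $\bar b_t=b_t[\bar r]$ and $\mathcal H=E(\bar vXX^\top)$. The influence function of $g(\theta)$ is
$$\varphi_\theta=\int(\bar r-\bar b_t^\top V)\,dM_\theta(t)-E\{\bar vM_\theta(1)X^\top\}\mathcal H^{-1}X\bar r-g(\theta).\tag{9}$$
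Put $\sigma^2=E\varphi_{\theta_0}^2$ and $\mathcal V=\sigma^2/g'(\theta_0)^2$.

**Assumption 2 (Regularity).**

(i) *Covariates.* For every unit vector $z$, both $z^\top X$ and $z^\top V$ have sub-Gaussian norm at most $K$. Also $E(XX^\top)\succeq I/K$.

(ii) *Bounded parameters.* The offsets are bounded by $K$, $\bar\gamma$ exists with $\|\bar\gamma\|\le K$, and $\int\|\lambda_0(t;L)\|_2dt\le K$. Moreover $[\theta_0-1/K,\theta_0+1/K]\subseteq\Theta\subseteq[-K,K]$.

(iii) *Nuisance models.* $\sqrt n\,\delta_\pi\delta_\lambda\to0$.

(iv) *Non-degeneracy.* $\sigma^2\ge1/K$.

(v) *Relevance.* $|g(\theta)-g(\theta_0)|\ge|\theta-\theta_0|/K$ for $\theta\in\Theta$.

For fixed $p$, bounded non-collinear covariates satisfy (i). The integrability condition in (ii) is not listed by LYXH, but holds for a fixed law under their hazard model. Condition (iii) holds whenever one model in (2) is correct, however poor the other may be. Condition (v) replaces their invertibility condition. It holds on a small enough interval whenever $g'(\theta_0)$ is bounded away from zero.

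**Theorem 1.** *Consider any sequence of laws satisfying Assumptions 1 and 2(i)–(iv).*

*(a) If $p/n\to0$, then $\sqrt n\,\hat g(\theta_0)/\hat\sigma(\theta_0)\rightsquigarrow\mathcal N(0,1)$.*

*(b) If $p/n\to0$ and Assumption 2(v) holds, then*
$$\sqrt n(\hat\theta-\theta_0)=-\frac{1}{g'(\theta_0)\sqrt n}\sum_{i=1}^n\varphi_{\theta_0}(O_i)+o_p(1).$$
*Moreover $\hat{\mathcal V}/\mathcal V\to1$ in probability, and both $\sqrt{n/\mathcal V}(\hat\theta-\theta_0)$ and $\sqrt{n/\hat{\mathcal V}}(\hat\theta-\theta_0)$ converge weakly to $\mathcal N(0,1)$.*

*(c) There is $c_0>0$, depending only on $K$, such that $\sqrt n(\hat\theta-\theta_0)=O_p(1)$ if $p\le c_0n$ and Assumption 2(v) holds.*

Part (b) improves Theorem 1 of LYXH in both the dimension and the models allowed. Even for fixed $p$, it covers data for which both of their models fail, provided the hazard is additive with time-varying coefficients. It also makes no use of their independence condition between covariates and the latent confounder.

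When both of their models hold, $\varphi_{\theta_0}=(Z-\pi_0)M_{\theta_0}(1)$ is the DRIVE score at the truth, and $\mathcal V$ is the DRIVE variance. The added generality then has no first-order cost. Inverting the test in part (a) gives a confidence set of Anderson–Rubin type, valid for arbitrarily weak instruments.

The proof rests on the following result, which is not specific to survival data.

**Proposition 1.** *In Section 3.1, suppose that*
$$\|z^\top f^{(l)}[u_1,\dots,u_l]\|_2\le B^{l+1}$$
*for all $l\ge0$ and all unit vectors $z,u_1,\dots,u_l$. Put $F^{(l)}=Ef^{(l)}$. There are $\epsilon_0,C>0$, depending only on $B$, with the following property. Suppose $\epsilon\le\epsilon_0$, $\|F^{(0)}\|\le\epsilon$, $\|F^{(1)}\|\le\epsilon$ and $d+m\le\epsilon^2\nu$. Then $u=Ef(O;u)$ has a solution $u_*$ with $\|u_*\|\le C\epsilon$, and for every unit $z$,*
$$\big\|z^\top\{\hat u-u_*-(\mathbb P_\nu-P)f^{(0)}\}\big\|_2\le C(\epsilon/\nu)^{1/2}+e^{-m}.$$

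Using $k$ blocks inflates the variance of the $k$th term by a factor as large as $k^k$. For $k\asymp\log n$, this would cost a logarithm in the admissible dimension. We show, by comparison with a Gaussian polynomial, that the symmetry of $\mathcal T_k$ recovers a factorial that cancels this loss.

Proposition 1 is applied separately at each time point, and the errors are then integrated. This is why no smoothness in time is needed.

### 4.2. Sharpness of the dimension conditions

Take $X=L\in\mathbb R^p$, $V=(1,L^\top)^\top$, zero offsets and $\Theta=[-1,1]$. Let $\mathcal P_n$ be the class of laws that satisfy Assumptions 1 and 2, with a sufficiently large absolute constant $K$, and under which both models of LYXH are correct.

**Theorem 2.** *(a) If $p/n\not\to0$, no estimator $\check\theta$ satisfies $\sqrt{n/\mathcal V}(\check\theta-\theta_0)\rightsquigarrow\mathcal N(0,1)$ along every sequence of laws in $\mathcal P_n$.*

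*(b) If $p/n\to\infty$, then for every $\kappa>0$,*
$$\liminf_n\ \inf_{\check\theta}\ \sup_{P\in\mathcal P_n}P(\sqrt n|\check\theta-\theta_0|\ge\kappa)\ge1/2.$$

The proof perturbs both nuisance models in a common random direction, as in Robins et al. (2009). Yadlowsky (2022) conjectured a loss of efficiency like (a) for the average treatment effect.

## 5. Discussion

Doubly robust inference under informative switching can adjust for $o(n)$ covariates with unrestricted time-varying effects, and this is the exact range for the normal limit with variance $\mathcal V$. For $p\asymp n$, we have not determined the best constant $c_0$ or the limit law.

Our results complement Theorem 2 of LYXH on machine learning. Assumption 2(iii) concerns only the errors left after the offsets are corrected along the regressors. However, it measures the outcome error on the hazard scale, whereas they use the cumulative hazard, so neither condition implies the other.

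When $p$ grows, Assumption 2(i) is stronger than coordinatewise boundedness and excludes very rare indicators. We report no numerical experiments, and finite-sample performance remains to be studied.

## Supplementary Materials

Constants $c,C>0$ depend only on $K$, or on $B$ in Section S2. The letter $z$ denotes a unit vector.

### S1. Proof of Lemma 1 and preliminary bounds

Along each sample path,
$$e^{\theta A(t)}\{dN(t)-\theta Y(t)D(t)dt\}=-1(T_c\ge t)\,d\{e^{\theta A(t)}1(T>t)\}.$$
Put $s(t,L)=P(T_c\ge t\mid L)\exp(-\int_0^t\lambda_0)\in[0,1]$. Assumption 1 gives
$$E\{W_{\theta_0}(t)\mid Z,L\}=s(t,L),\qquad E\{dR_{\theta_0}(t)\mid Z,L\}=s(t,L)(\lambda_0-\lambda^o)\,dt.\tag{S1}$$

Let $\rho=E(r\mid L)$. At $\theta_0$, the function $b_t[r]^\top V$ is the projection of $\rho$ on the span of $V$ under the weight $s(t,L)$. By (5) and (S1),
$$g_{\theta_0}[r]=\int E\big[s\,(\rho-b_t[r]^\top V)(\lambda_0-\lambda^o)\big]dt.$$
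At each $t$, any $a^\top V$ may be subtracted from the last factor. Cauchy–Schwarz and $s\le1$ prove Lemma 1. ∎

We record three further bounds, uniform over $\theta\in\Theta$.

First, let $\ell(t)=1+\|\lambda_0(t;L)\|_2$, so that $\int\ell\le C$. By (S1), $E\{dN(t)\mid Z,L\}\le C(1+\lambda_0)dt$. Also $|dR_\theta|\le C(dN+dt)$, a measure of bounded mass. For deterministic $h$ and $j\in\{2,4\}$, Jensen's inequality and Cauchy–Schwarz give
$$\|\mu_\theta(t)\|\le C\ell(t),\qquad E\Big|\int h(t)^\top V\,dR_\theta(t)\Big|^j\le C\int\|h(t)\|^j\ell(t)\,dt.\tag{S2}$$

Second, $E\Omega_t\succeq cI$ by Assumption 1(iii). Also
$$E\{\pi_\gamma(1-\pi_\gamma)XX^\top\}\succeq cI\quad\text{for }\|\gamma\|\le K+1.\tag{S3}$$
Indeed, for a large constant $C$, the event $|\gamma^\top X|>C$ contributes at most $1/(2K)$ to $E(z^\top X)^2$. Off that event, $\pi_\gamma(1-\pi_\gamma)\ge c$.

Third, these bounds give $\|\bar b_t\|\le C$ and $\|\alpha_\theta(t)\|\le C\ell(t)$. Differentiating $W_\theta$ or $dR_\theta$ in $\theta$ preserves their envelopes $C$ and $C(dN+dt)$. Hence (S2) and Minkowski's inequality yield
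$$\|\partial_\theta^jM_\theta(1)\|_4+\|\partial_\theta^j\varphi_\theta\|_4\le C,\qquad j=0,1,2.\tag{S4}$$

### S2. Proof of Proposition 1

Put $\varrho=\sqrt\epsilon$ and $|H|=\sup_l\varrho^l\|H^{(l)}\|$. Take $\epsilon_0$ small enough that $4B\varrho\le1$. The hypotheses give $|F|\le C\epsilon$.

**Step 1: the mean.** Unfolding (3) writes $Q_k$ as a sum over plane rooted trees with $k$ vertices, in which a vertex with $l$ children carries $H^{(l)}$. There are at most $4^{k-1}$ such trees, and in each the numbers of children sum to $k-1$. Placing a different array at each vertex and symmetrizing gives
$$\|\mathcal T_k(H_1,\dots,H_k)\|\le(4/\varrho)^{k-1}|H_1|\cdots|H_k|.\tag{S5}$$
Thus $\|Q_k(F)\|\le C\epsilon(C\sqrt\epsilon)^{k-1}$.

For small $\epsilon_0$, the series $u_*=\sum_kQ_k(F)$ converges absolutely, with $\sum_k\|Q_k(F)\|\le C\epsilon<1/(2B)$. We may therefore sum (3) over $k$ and rearrange, obtaining
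$$u_*=\sum_lF^{(l)}[u_*,\dots,u_*]=Ef(O;u_*).$$
Let $\hat u_k$ be the $k$th term of (4). Independence of the blocks gives $E\hat u_k=Q_k(F)$. Hence $\|E\hat u-u_*\|\le e^{-m}$ for small $\epsilon_0$. Also $\hat u_1-E\hat u_1=(\mathbb P_\nu-P)f^{(0)}$.

**Step 2: a Gaussian copy of the noise.** Fix $2\le k\le m$. Only orders $l<k$ enter $\mathcal T_k$, so we may truncate all arrays to a finite-dimensional space. Diagonalizing the covariance gives
$$\hat F_{k,j}-F=\sqrt k\sum_i\eta_{ji}\Gamma_i.$$
Here the arrays $\Gamma_i$ are deterministic. The variables $\eta_{ji}$ are centered, orthonormal in $i$, and independent across blocks $j$.

Each block has at least $\nu/(2k)$ observations. For unit vectors, therefore,
$$\sum_i\{z^\top\Gamma_i^{(l)}[u_1,\dots,u_l]\}^2\le2B^{2l+2}/\nu.\tag{S6}$$
In particular,
$$\Big|\sum_iy_i\Gamma_i\Big|\le2B/\sqrt\nu\quad\text{whenever }\|y\|\le1.\tag{S7}$$

Let $G=\sum_i\zeta_i\Gamma_i$ with independent standard normal $\zeta_i$. Using a $1/2$-net of the sphere in each argument, $\|G^{(l)}\|$ is at most $2^{l+1}$ times the maximum absolute value of $5^{d(l+1)}$ centered Gaussian variables. Their variances are bounded by (S6). The $L_{2m}$ norm of this maximum is at most $CB^{l+1}[\{d(l+1)+m\}/\nu]^{1/2}$. Summing over $l$ with weights $\varrho^l$ gives
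$$(E|G|^{2m})^{1/(2m)}\le C\{(d+m)/\nu\}^{1/2}\le C\epsilon.\tag{S8}$$

**Step 3: the variance.** Define the symmetric arrays
$$\tau_{i_1\dots i_j}=z^\top\mathcal T_k(\Gamma_{i_1},\dots,\Gamma_{i_j},F,\dots,F),\qquad a_j=\sum_{i_1,\dots,i_j}\tau_{i_1\dots i_j}^2.$$
Expand $\hat u_k$ multilinearly about $F$. Terms involving different sets of blocks are uncorrelated, so
$$\operatorname{Var}(z^\top\hat u_k)=\sum_{j=1}^k\binom kjk^ja_j.\tag{S9}$$

For any symmetric array $\tau$ of order $j$,
$$E\Big(\sum\tau_{i_1\dots i_j}\zeta_{i_1}\cdots\zeta_{i_j}\Big)^2\ge j!\sum\tau_{i_1\dots i_j}^2,$$
because the right side is the squared norm of the polynomial's projection on the Hermite polynomials of degree $j$ (Janson, 1997, Chapter 3). Apply this with order $j-1$, holding the first index fixed:
$$(j-1)!\,a_j\le E\sum_i\{z^\top\mathcal T_k(\Gamma_i,\underbrace{G,\dots,G}_{j-1},F,\dots,F)\}^2.$$
The sum over $i$ equals the supremum, over $\|y\|\le1$, of the squared form with $\sum_iy_i\Gamma_i$ as its first argument. By (S5), (S7) and (S8),
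$$(j-1)!\,a_j\le(4/\varrho)^{2k-2}\,\frac{4B^2}{\nu}\,E|G|^{2j-2}\,|F|^{2k-2j}\le\frac{(C\epsilon)^{k-1}}{\nu}.$$

Since $\sum_j\binom kjk^j/(j-1)!\le k(2e)^k$, equation (S9) gives $\operatorname{Var}(z^\top\hat u_k)\le(C\epsilon)^{k-1}/\nu$ after enlarging $C$. For small $\epsilon_0$, the standard deviations for $k\ge2$ sum to at most $C(\epsilon/\nu)^{1/2}$. Together with Step 1, this proves the proposition. ∎

### S3. Expansion of the estimated score

**Lemma S1.** *Under Assumptions 1 and 2(i)–(ii), for each sufficiently small $\epsilon>0$ there is $c_\epsilon>0$, depending only on $(K,\epsilon)$, with the following property. If $p\le c_\epsilon n$, there are an event $\mathcal E$ with $P(\mathcal E^c)\le c_\epsilon^{-1}e^{-c_\epsilon n}$ and a random function $\tilde g$ such that, on $\mathcal E$,*
$$|\tilde g(\theta_0)|\le C\delta_\pi\delta_\lambda,\qquad\sup_\Theta|\tilde g'-g'|\le C\epsilon.\tag{S10}$$
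*Moreover, for every $\theta\in\Theta$,*
$$\big\|\{\hat g(\theta)-\tilde g(\theta)-\mathbb P_n\varphi_\theta\}1_{\mathcal E}\big\|_2\le C(\epsilon/n)^{1/2}.\tag{S11}$$

*Proof.* Since $p\ge1$, taking $c_\epsilon$ small also makes $n$ large. Consider first a single rotation.

**Step 1: the pilots.** Let
$$J_t=E\begin{pmatrix}\bar vXX^\top&0\\ \bar vS_tX^\top&\Omega_t\end{pmatrix}.$$
By Section S1, $\|J_t\|+\|J_t^{-1}\|\le C$. We show that, with the stated probability,
$$\|\tilde\gamma-\bar\gamma\|+\|\tilde J_t-J_t\|+\|\tilde b_t-\bar b_t\|\le\epsilon\quad\text{for all }t\text{ and }\theta.\tag{S12}$$

Put $U=(X^\top,V^\top)^\top$, and let $\mathbb P$ average over either half of fold 1. For a fixed weight $|w|\le C$, the variable $w(z^\top U)^2$ is sub-exponential. Bernstein's inequality on a $1/4$-net (Vershynin, 2018, Sections 2.8 and 4.4) gives, for $\eta\le1$,
$$P\{\|(\mathbb P-P)wUU^\top\|>\eta\}\le2\exp(Cp-cn\eta^2).\tag{S13}$$

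Apply (S13) with $w=1$, and with $w=Z-\pi_\gamma$ for $\gamma$ in an $\eta$-net of the unit ball about $\bar\gamma$. The net has at most $(3/\eta)^{p+1}$ points. On the resulting event, the empirical logistic score is $C$-Lipschitz and lies within $C\eta$ of its mean throughout the ball. By (S3), the concave log-likelihood has negative radial derivative on a sphere about $\bar\gamma$ whose radius is a constant multiple of $\eta$. Hence $\|\tilde\gamma-\bar\gamma\|\le C\eta$.

Now condition on $\tilde\gamma$. Every average in $\tilde b_t$ and $\tilde J_t$ is a block of $\mathbb P(wUU^\top)$, where $w$ is one of $1,Z-\tilde\pi,\tilde v$ multiplied by one of $1,W_\theta(t),R_\theta(1)$.

Partition $\Theta$ into $O(1/\eta)$ intervals of length at most $\eta$. Partition $[0,1]$ into $O(1/\eta)$ single points and open intervals $\mathcal I$, each interval having length at most $\eta$ and $P(\tilde T\in\mathcal I)\le\eta$. Within a product cell, $w$ varies by at most $\bar w=C\eta+C1(\tilde T\in\mathcal I)$, where the indicator is omitted for single points. Cauchy–Schwarz gives $\|E(\bar wUU^\top)\|\le C\sqrt\eta$.

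Applying (S13) to $\bar w$ and to one weight in each cell bounds all sampling errors uniformly by $C\sqrt\eta$. Replacing $\tilde\gamma$ by $\bar\gamma$ changes the expectations by at most $C\eta$. Choosing $\eta$ to be a small multiple of $\epsilon^2$, and then $c_\epsilon$ small, proves (S12).

**Step 2: the debiased coefficients.** Condition on fold 1 and assume (S12). Write (6) as $\sum_lc_lx^l$. Cauchy's estimate on the circle $|x|=\sqrt l$ gives $|c_l|\le C^ll^{-l/2}$ for $l\ge1$. Hölder's inequality and sub-Gaussianity give
$$\Big\|z^\top S_t\prod_{i=1}^lu_i^\top X\Big\|_2\le C(C\sqrt l)^l$$
for unit vectors $u_i$. The same bound holds with $X$ in place of $S_t$. The remaining terms of (8) have degree at most one and satisfy the required moment bound. Thus the coefficient condition of Proposition 1 holds with $B=C$.

Put $\bar\psi_t=(X\bar r,\ S_t\bar r-\Omega_t\bar b_t)$, which has mean zero. By (S12),
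$$\|z^\top(f^{(0)}-J_t^{-1}\bar\psi_t)\|_2\le C\epsilon,\qquad\|F^{(0)}\|+\|F^{(1)}\|\le C\epsilon.$$
So Proposition 1 applies with $C\epsilon$ in place of $\epsilon$. Its solution $u_*$ satisfies
$$E(Xr_*)=0,\qquad\tilde b_t+u_{*b}=b_t[r_*],\qquad\text{where }r_*=r(u_{*\gamma}).$$
The second block of $J_t^{-1}\bar\psi_t$ is
$$\chi_t=(E\Omega_t)^{-1}\{S_t\bar r-\Omega_t\bar b_t-E(\bar vS_tX^\top)\mathcal H^{-1}X\bar r\}.$$
Let $\mathbb P_{(2)}$ be the average over fold 2. Since $e^{-m}\le1/n$, we obtain
$$\|z^\top(\hat b_t-b_t[r_*]-\mathbb P_{(2)}\chi_t)\|_2\le C(\epsilon/n)^{1/2}.\tag{S14}$$
Summing second moments over coordinates, and using $\|b_t[r_*]-\bar b_t\|\le C\epsilon$, gives
$$E\|\hat b_t-\bar b_t\|^2\le C(p/n+\epsilon^2)\le C\epsilon^2.\tag{S15}$$

**Step 3: the residual $r_*$.** The first two derivatives of (6) in $x$ are bounded on the real line. On a ball of radius $C\epsilon$, the map $u_\gamma\mapsto E\{Xr(u_\gamma)\}$ therefore has derivative $-\mathcal H+O(\epsilon)$. On this ball,
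$$\|E\{Xr(u)\}-E\{Xr(u')\}\|\ge c\|u-u'\|.$$
Consequently $r_*$ does not depend on $(t,\theta)$. Also $\|r_*-\bar r\|_2\le C\epsilon$.

Let $\bar u=\bar\gamma-\tilde\gamma$. By (7), $E\{r(\bar u)\mid L\}=\omega(\pi_0-\bar\pi)$, which has $L_2$ norm at most $\delta_\pi$. Hence $\|\bar u-u_{*\gamma}\|\le C\|E\{Xr(\bar u)\}\|\le C\delta_\pi$. It follows that $\|E(r_*\mid L)\|_2\le C\delta_\pi$.

Lemma 1 and (S4) now show that $\theta\mapsto g_\theta[r_*]$ satisfies (S10).

**Step 4: the score.** By (5), the output of this rotation minus $g_\theta[r_*]$ equals
$$(\hat b_\star-b_\star[r_*])-\int\mu_\theta(t)^\top(\hat b_t-b_t[r_*])\,dt-(\mathbb P_{(3)}-P)\int\hat b_t^\top V\,dR_\theta(t).$$
By (S14), (S2) and Minkowski's inequality, the first two terms equal $\mathbb P_{(2)}\{\chi_\star-\int\mu_\theta^\top\chi_t\,dt\}$ up to an error of $L_2$ norm $C(\epsilon/n)^{1/2}$.

Fold 3 is independent of $\hat b$. By (S2) and (S15), replacing $\hat b_t$ by $\bar b_t$ in the last term costs at most $C\epsilon/\sqrt n$ in $L_2$. Finally, substituting $\alpha_\theta(t)=(E\Omega_t)^{-1}\mu_\theta(t)$ gives
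$$\chi_\star-\int\mu_\theta^\top\chi_t\,dt-\Big\{\int\bar b_t^\top V\,dR_\theta-E\int\bar b_t^\top V\,dR_\theta\Big\}=\varphi_\theta.$$

Each fold plays each role once in the three rotations. Let $\mathcal E$ be the intersection of the three events (S12), and let $\tilde g$ be the average of the three functions $g_\theta[r_*]$. Averaging proves (S10) and (S11). ∎

### S4. Proof of Theorem 1

**Part (c).** Fix $\epsilon$ so that $C\epsilon\le1/(4K)$ in (S10), and set $c_0=c_\epsilon$. By continuity and Assumption 2(v), $g(\theta)-g(\theta_0)$ has the sign of $g'(\theta_0)(\theta-\theta_0)$ throughout $\Theta$.

Let $\kappa\ge1$ and $|\theta-\theta_0|\ge\kappa/\sqrt n$. On $\mathcal E$, for large $n$, $\tilde g(\theta)$ has the same sign and has absolute value at least $|\theta-\theta_0|/(2K)$. By (S4), (S11) and Chebyshev's inequality, the probability that $\hat g$ fails to have this sign at some such grid point is at most
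$$P(\mathcal E^c)+\sum_\theta\frac C{n(\theta-\theta_0)^2}\le o(1)+C/\kappa.$$
Otherwise the interpolant has a zero, and all its zeros lie within $(\kappa+1)/\sqrt n$ of $\theta_0$. This proves (c).

**Part (a).** If $p/n\to0$, Lemma S1 applies eventually for every small $\epsilon$. For deterministic $\theta_n=\theta_0+O(n^{-1/2})$, (S4), (S10) and (S11) therefore give
$$\hat g(\theta_n)=g'(\theta_0)(\theta_n-\theta_0)+\mathbb P_n\varphi_{\theta_0}+o_p(n^{-1/2}).\tag{S16}$$
Lyapunov's theorem, with (S4) and Assumption 2(iv), gives $\sqrt n\,\mathbb P_n\varphi_{\theta_0}/\sigma\rightsquigarrow\mathcal N(0,1)$.

For the batches, $q\to\infty$, $p/n_q\to0$ and $n_q\ge c\sqrt n$. Their $q$ events $\mathcal E$ thus hold simultaneously with probability tending to one. On these events, each batch value of $\sqrt{n_q}\,\hat g(\theta_n)$ is the sum of three terms:

- a normalized batch sum of $\varphi_{\theta_n}$, with bounded fourth moment and variance $\sigma^2+o(1)$;
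- a term bounded by $C\sqrt{n_q}(\delta_\pi\delta_\lambda+|\theta_n-\theta_0|)=o(1)$;
- a remainder with second moment at most $C\epsilon$.

The first terms are independent across batches, so their sample variance is $\sigma^2+o_p(1)$. Markov's inequality controls the average squared remainder. Since $\epsilon$ is arbitrary,
$$\hat\sigma^2(\theta_n)=\sigma^2+o_p(1).\tag{S17}$$
Taking $\theta_n=\theta_0$ proves (a).

**Part (b).** For fixed $\kappa$, there are boundedly many grid points within $(\kappa+2)/\sqrt n$ of $\theta_0$. Hence (S16) and (S17) hold simultaneously at all of them. The leading part of (S16) is affine in $\theta_n$, so the expansion also holds for the interpolant between these points.

By the proof of (c), we may evaluate it at $\hat\theta$. Since $|g'(\theta_0)|\ge1/K$, this gives the stated expansion. Differencing (S16) over one cell gives $\hat s=g'(\theta_0)+o_p(1)$. With (S17), this yields $\hat{\mathcal V}/\mathcal V\to1$ in probability, and both normal limits follow. ∎

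### S5. Proof of Theorem 2

**Step 1: the laws.** In all laws below, $D(t)=Z$ and there is no censoring before time 1. Write $Z_c=Z-1/2$.

- Under $P_0$, $L\sim\mathcal N(0,I_p)$, $Z$ is an independent fair coin, and the hazard given $(Z,L)$ is 1.
- The law $P_1$ is the same, except that the hazard is $1-n^{-1/2}Z_c$. Thus $\theta_0=-n^{-1/2}$.
- Fix $h>0$ and put $a^2=h/\sqrt n$. For $\xi\in\{\pm p^{-1/2}\}^p$, let $U=\xi^\top L$. Under $P_\xi$, $L$ is standard normal conditioned on $|U|\le\log n$, the propensity is $\operatorname{expit}(aU)$, and the hazard is $1+aU+a^2(t-Z_c)$. Thus $\theta_0=-h/\sqrt n$.

The hazards are positive for large $n$, and both models of LYXH hold. The likelihood ratio of $P_\xi$ to $P_0$ is
$$\mathcal L_\xi=\frac{1(|U|\le\log n)}{P_0(|U|\le\log n)}\,2\operatorname{expit}(2aZ_cU)\,\{1+aU+a^2(\tilde T-Z_c)\}^\Delta\,e^{-aU\tilde T-a^2(\tilde T^2/2-Z_c\tilde T)}.$$
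Use $2\operatorname{expit}(y)=1+y/2+O(|y|^3)$, and note that the truncation has probability smaller than any power of $n^{-1}$. Expanding gives
$$\mathcal L_\xi=1+aU(Z_c+\Delta-\tilde T)+a^2(U^2-1)\{Z_c(\Delta-\tilde T)-\Delta\tilde T+\tilde T^2/2\}+O(a^3),\tag{S18}$$
with the remainder measured in $L_2(P_0)$.

We check membership in $\mathcal P_n$. Conditioning on an event of probability at least $1/2$ preserves sub-Gaussianity. The likelihood ratios of $P_1$ and $P_\xi$ tend to one in $L_2(P_0)$. Hence the moment matrices converge uniformly in operator norm to those of $P_0$. The bounds in Assumption 2(ii) are immediate.

Because there is no switching and the hazard model holds,
$$g(\theta)=(\theta_0-\theta)\int E\{W_\theta(t)(\bar r-\bar b_t^\top V)Z\}\,dt.$$
Under $P_0$, the integrand is $EW_\theta(t)$ times the $W_\theta(t)$-weighted variance of $Z$. The integral is therefore bounded below on $\Theta$, and equals $I_0=(1-e^{-1})/4$ at $\theta=0$. Under $P_0$ we also have $\varphi_0=Z_c(\Delta-\tilde T)$, so $\sigma^2=I_0$ and $\mathcal V=1/I_0$.

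For the other laws, the integral and $\sigma^2$ converge uniformly to their values under $P_0$. All the laws thus belong to $\mathcal P_n$ for large $n$.

**Step 2: the mixture.** Let $\bar P$ be the uniform mixture over $\xi$ of the product laws $P_\xi^n$. Put $\bar{\mathcal L}=E_0(\mathcal L_\xi\mid Z,\tilde T,\Delta)$, which does not depend on $\xi$. By (S18),
$$\|\bar{\mathcal L}-1\|_2=O(a^3),\qquad\|\mathcal L_\xi-\bar{\mathcal L}\|_2=O(a).$$
Since $na^6\to0$, the laws of $(Z_i,\tilde T_i,\Delta_i)_{i\le n}$ under $\bar P$ and $P_0^n$ are at total variation distance $o(1)$.

For jointly standard normal $(U,U')$ and square-integrable $f$, the inequality of Gebelein (1941) states that
$$|\operatorname{Cov}\{f(U),f(U')\}|\le|\operatorname{Corr}(U,U')|\operatorname{Var}f(U).$$
Applying it conditionally on $(Z,\tilde T,\Delta)$ gives $E_0(\mathcal L_\xi\mathcal L_{\xi'})\le1+Ca^6+Ca^2|\xi^\top\xi'|$. Therefore
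$$1+\chi^2(\bar P,P_0^n)\le e^{Cna^6}\,E\exp\{Ch(n/p)^{1/2}|\varsigma|\},$$
where $\varsigma=\sqrt p\,\xi^\top\xi'$ is a normalized sum of $p$ independent signs. Because $\varsigma$ is sub-Gaussian, the divergence is bounded if $\liminf p/n>0$, and tends to zero if $p/n\to\infty$.

**Step 3: part (b).** Take $h=2\kappa$. The total variation distance between $\bar P$ and $P_0^n$ tends to zero, while their effects differ by $2\kappa/\sqrt n$. The two probabilities of an error of at least $\kappa/\sqrt n$ therefore sum to at least $1-o(1)$. This proves (b).

**Step 4: part (a).** Pass to a subsequence on which $p/n$ is bounded below, and take $h=1$. Suppose $\check\theta$ has the stated limit, and let $\mathcal A_n=\{\sqrt n\,\check\theta\le-1\}$. With $\Phi$ the standard normal distribution function,
$$P_0^n(\mathcal A_n)\to\Phi(-\sqrt{I_0}),\qquad P_1^n(\mathcal A_n)\to1/2,\qquad\bar P(\mathcal A_n)\to1/2.\tag{S19}$$
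The last limit holds because convergence along every sequence of laws is uniform in $\xi$.

Let $\Lambda_n=dP_1^n/dP_0^n$. Direct expansion gives
$$\log\Lambda_n=-\sqrt n\,\mathbb P_n\{Z_c(\Delta-\tilde T)\}-I_0/2+o_p(1).$$
Its limit is $\mathcal N(-I_0/2,I_0)$ under $P_0^n$ and $\mathcal N(I_0/2,I_0)$ under $P_1^n$. So $\mathcal B_n=\{\Lambda_n\ge e^{I_0/2}\}$ has the same first two limits in (S19) as $\mathcal A_n$. Consequently,
$$E_0\big\{|1_{\mathcal B_n}-1_{\mathcal A_n}|\,|\Lambda_n-e^{I_0/2}|\big\}=E_0\big\{(1_{\mathcal B_n}-1_{\mathcal A_n})(\Lambda_n-e^{I_0/2})\big\}\to0.$$

Since $\Lambda_n$ has a continuous limit law, $P_0^n(\mathcal A_n\triangle\mathcal B_n)\to0$. The bounded $\chi^2$ divergence then gives $\bar P(\mathcal A_n\triangle\mathcal B_n)\to0$.

The event $\mathcal B_n$ depends only on $(Z_i,\tilde T_i,\Delta_i)_{i\le n}$. By Step 2, $\bar P(\mathcal B_n)\to\Phi(-\sqrt{I_0})<1/2$. This contradicts (S19). ∎
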